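\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ly}{\mathtt{L}_y}
\newcommand{\Snr}{\mathtt{S}}
\newcommand{\Cset}{\mathsf{C}}
\newcommand{\Rk}{\mathrm{R}}
\newcommand{\Gk}{\mathrm{G}}
\newcommand{\Yt}{\mathcal{Y}_\tau}
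\newcommand{\dd}{\mathrm{d}}

\title{Certified Plug \& Play sampling for linear inverse problems with Gaussian noise:
when agreement between runs can be trusted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug \& Play (PnP) Langevin algorithms perform Bayesian inference with a prior represented by a
learned denoiser. For general priors this task is computationally hard, and the usual diagnostics
can accept a run that has missed the correct mode. This paper equips PnP sampling with a stopping
rule whose validity requires no mixing assumption. We consider linear observations with Gaussian
noise, the Gaussian smoothing of an arbitrary prior with finite second moment, and a denoiser that
need not be Lipschitz or a gradient. The observation is split into sufficiently many noisier
copies. These are read one at a time by $N$ independent particle samplers, initialised from
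independent clean images, until two of their evidence estimates differ by more than a factor
$\mathrm e$. We prove that, on average over images drawn from the prior and their observations, the
output follows the exact posterior given the copies read so far. The total variation error is
$O(1/N+\sqrt{T\eta}/\eps)$, plus explicit discretisation and truncation terms. Here $\eta$ is the
excess mean squared error of the denoiser, summed over pixels, $\eps$ is the smoothing variance and
$T$ is the Langevin time. We also prove that all the data are read with high probability if $\eta$
is small, enough particles and copies are used, and the measured linear statistics decorrelate
within metastable regions. For log-concave priors on the unit cube, and well-separated mixtures of
them, this takes polynomial time when $\eta$ is inverse polynomial. The stopping rule applies more
generally to unbiased sequential samplers with bounded weight ratios at each step.
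\end{abstract}

\section{Introduction}

\subsection{Plug \& Play priors and the oracle posterior}
We wish to infer an image $x\in\R^d$ from $y=Ax+\sigma w$, where $A\in\R^{m\times d}$ and $w$ is
standard Gaussian noise. The law $\mu$ of $x$ is unknown. It is accessible through clean images and
through a denoiser $D$ trained by least squares. Laumont, De Bortoli, Almansa, Delon, Durmus and
Pereyra~\cite{laumont} gave a Bayesian foundation to this setting. Their reference is the oracle
posterior $p^\star_\eps(\cdot|y)$ associated with the smoothed prior
$p^\star_\eps=\mu*\Nor(0,\eps\Id)$. By Tweedie's identity, the score of this prior is determined by
the optimal denoiser. Substituting $D$ for that denoiser in the unadjusted Langevin algorithm gives
PnP-ULA.

The aim of this construction is to report probabilities that hold up when the experiment is
repeated with new images from $\mu$. Frequentist accuracy of this kind is left open
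in~\cite{laumont} and is examined empirically in~\cite{thong}. There are two obstacles to proving
it.

The first concerns the denoiser. The bias bound of~\cite{laumont} requires $D$ to be Lipschitz and
uniformly accurate on a ball. Training controls only the excess risk $\eta$, from which
\cite{laumont} deduces a uniform error of order $\eta^{1/(2d+2)}$.

The second concerns the computation. In the experiments of~\cite{laumont}, some chains remain in
one region for millions of iterations and then leave it. Convergence is assessed from the
autocorrelations of a few linear statistics, which say nothing about a region that was never
visited.

\subsection{Guarantees for posterior sampling with learned denoisers}
The second obstacle cannot be removed by a better sampler. If one-way functions exist, posterior
sampling takes superpolynomial time for some priors, even for typical data and with accurate
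denoisers at all noise levels~\cite{gupta}. Known polynomial-time results therefore impose
structure. Examples are small susceptibility~\cite{bruna}, a Bernoulli--Gaussian prior with a
compressed sensing operator~\cite{leexuchi}, and global or local log-concavity with an
$\mathrm L^4$ bound on the score error~\cite{xun}.

For general priors, there are guarantees that are asymptotic or depend on an unknown spectral
gap~\cite{wu,cardoso,xuchi}. Others are stated in Fisher divergence, which does not control the
weights of modes, or concern the posterior of a prior to which further noise has been
added~\cite{sun,parulekar}. None of these results tells the user whether a given run has succeeded.

\subsection{Convergence diagnostics in Bayesian computation}
A standard check is to compare independent runs~\cite{gelman}. It can fail, because all the runs
may miss the same mode. Diagnosing convergence is computationally hard in the worst
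case~\cite{bhatnagar}, and the empirical variance of importance weights can be arbitrarily
misleading~\cite{chatterjee}. Variance estimators for particle methods~\cite{leewhiteley} and
coupling bounds~\cite{biswas} rely on Monte Carlo estimates of expectations that may themselves be
dominated by rare events. Simulation-based calibration~\cite{cook} and bidirectional Monte
Carlo~\cite{grosse} evaluate a sampler on synthetic observations whose ground truth is known. They
do not certify the run made on the actual observation.

\subsection{Summary of contributions}
We show that comparing independent runs becomes a rigorous test under two conditions. The data must
be revealed gradually, and the runs must be compared after every step. The guarantee is then valid
on average over the data, which is the frequentist sense described above. Our results are as
follows.
\begin{itemize}
\item Every denoiser with finite risk defines a proper state-space model. Its relative entropy
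with respect to the oracle model is at most $T\eta/\eps^2$, plus discretisation and truncation
terms (Proposition~\ref{prop:model}). The coefficient of $\eta$ does not involve the dimension.
\item For any unbiased sequential sampler with bounded weight ratios at each step, stopping $N$
independent runs at their first disagreement leaves an average error $O(1/N)$, provided that the
data follow the model (Theorem~\ref{thm:general}).
\item Together, these results give a PnP method for linear problems with Gaussian noise whose error
bound contains no mixing constant (Theorem~\ref{thm:valid}). It needs independent clean images to
start from. It reports the fraction of the data that it has used, and its samples follow the oracle
posterior given that fraction.
\item The probability of stopping early is bounded in terms of the autocovariance of $Ax$ within
metastable regions, the error of the model, and the numbers of particles and rounds
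(Theorem~\ref{thm:complete}). For log-concave priors on the unit cube and their well-separated
mixtures, this gives polynomial-time sampling of the full posterior from an inverse polynomial
$\mathrm L^2$ error at one noise level (Corollary~\ref{cor:logconcave}).
\end{itemize}
There is no conflict with~\cite{gupta}: on a hard instance, the method stops early. To our
knowledge, Theorems~\ref{thm:general} and~\ref{thm:valid} give the first stopping rule for
posterior sampling with a finite-sample error bound that holds without any assumption on the
geometry of the prior or on mixing.

The components of the algorithm are known. Splitting Gaussian data is data thinning~\cite{neufeld}.
The resulting posteriors form a stochastic localisation~\cite{eldan}, and~\cite{xun} anneals along
such a path. Each run is a resample--move sampler~\cite{gilks,chopin}, and weighting independent
runs is the island method~\cite{verge}. Our proofs use the unbiasedness of particle
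filters~\cite{delmoral} and the change of measure behind particle MCMC~\cite{andrieu}. They also
use the alternation of posterior moves with data simulation from~\cite{geweke}, an exchangeability
argument in the spirit of conformal prediction~\cite{vovk}, and entropy computations of the kind
used for diffusion models~\cite{chen23,reeves}. The contribution is the stopping rule and its
analysis.

Section~\ref{sec:method} describes the model and the algorithm. Section~\ref{sec:theory} states the
guarantees, and Section~\ref{sec:conclusion} discusses their limitations. All proofs are in the
appendix.

\section{Certified inference with Plug \& Play priors: model and algorithm}\label{sec:method}

\subsection{A Bayesian model for an arbitrary denoiser}
Fix a smoothing variance $\eps>0$ and a step-size $\delta>0$.

\begin{assumption}\label{h:prior}
The image $x$ has law $\mu$ with $\int\|x\|^2\dd\mu<\infty$. The observation is $y=Ax+\sigma w$,
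where $\sigma>0$ and $w\sim\Nor(0,\Id)$ is independent of $x$. Further independent samples from
$\mu$ are available.
\end{assumption}

Let $Z$ be the image $x$ corrupted by white Gaussian noise of variance $\eps+\delta$, and let
$D^\star(Z)=\E[x|Z]$ be the oracle denoiser at that level.

\begin{assumption}\label{h:denoiser}
The denoiser $D:\R^d\to\R^d$ is a fixed measurable map with finite excess risk
\[
\eta=\E\|D(Z)-x\|^2-\E\|D^\star(Z)-x\|^2=\E\|D(Z)-D^\star(Z)\|^2 .
\]
\end{assumption}

\paragraph{Matching the data to the smoothed prior.}
Draw $z\sim\Nor(0,\Id)$ and set
\[
X=x+\sqrt\eps\,z,\qquad Y=y+\sqrt\eps\,Az=AX+\sigma w .
\]
Then $X\sim p^\star_\eps$, and the law of $X$ given $Y$ is exactly $p^\star_\eps(\cdot|Y)$. We
perform inference on $X$. Since $z$ is known, a region that covers $X$ can be translated into a
region that covers the clean image $x$ with the same probability.

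\paragraph{Splitting the data.}
Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_n\in\R^m$ with average
$\bar\zeta$, and set
\begin{equation}\label{eq:split}
Y_k=Y+\sigma\sqrt n\,(\zeta_k-\bar\zeta),\qquad k=1,\dots,n .
\end{equation}
A covariance computation shows that, given $X$, the $Y_k$ are independent with law
$\Nor(AX,n\sigma^2\Id)$. Their average is $Y$. Let $\pi_k$ be the law of $X$ given
$Y_{1:k}=(Y_1,\dots,Y_k)$. This is the oracle posterior at noise variance $n\sigma^2/k$. In
particular, $\pi_0=p^\star_\eps$ and $\pi_n=p^\star_\eps(\cdot|Y)$.

\paragraph{Two Markov kernels.}
The PnP approximation of the score of $\pi_k$ is
\[
b_k(u)=\frac{D(u)-u}{\eps+\delta}+\frac1{n\sigma^2}\sum_{j\le k}A^\top(Y_j-Au).
\]
Starting from a point $\xi$, both of the following kernels first draw
$u\sim\Nor(\xi,\delta\Id)$.
\begin{itemize}
\item The PnP kernel $\Rk_k$ returns a draw from $\Nor(u+\delta b_k(u),\delta\Id)$.
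\item The oracle kernel $\Gk_k$ returns a draw from the law proportional to
$\exp[-\|\xi'-u\|^2/(2\delta)]\,\pi_k(\dd\xi')$.
\end{itemize}
When $\Rk_k$ is iterated, the successive points $u$ follow the PnP-ULA recursion of~\cite{laumont}
without its tail term. The state is simply recorded after half of the noise has been added, as
in~\cite{leimkuhler}. The kernel $\Gk_k$ is the proximal sampler~\cite{lst}. It is reversible with
respect to $\pi_k$ and is used only in the analysis.

\paragraph{The PnP model.}
Let $\Cset\subset\R^d$ be compact and convex, let $\Pi_\Cset$ be the projection onto it, and put
$h=A\Pi_\Cset$. Given an integer $L\ge1$, we define two laws for
$(\xi_0,\dots,\xi_n,Y_1,\dots,Y_n)$. Under both, $\xi_0\sim p^\star_\eps$. Then, for
$k=1,\dots,n$,
\begin{align*}
\PP\ \text{(oracle model)}:&\qquad \xi_k\sim\Gk_{k-1}^L(\xi_{k-1},\cdot),\qquad
Y_k\sim\Nor(A\xi_k,n\sigma^2\Id),\\
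\QQ\ \text{(PnP model)}:&\qquad \xi_k\sim\Rk_{k-1}^L(\xi_{k-1},\cdot),\qquad
Y_k\sim\Nor(h(\xi_k),n\sigma^2\Id).
\end{align*}
The law $\QQ$ is well defined whether or not $D$ derives from a prior. We write
\[
T=nL\delta,\qquad \Ly=\|A\|^2/\sigma^2,\qquad \Snr=\operatorname{diam}(A\Cset)^2/\sigma^2,
\]
and define $\Delta\ge0$ by
\begin{equation}\label{eq:Delta}
2\Delta^2=\frac{T\eta}{\eps^2}+T\delta d\Big(\frac{3d}{\eps^2}+2\Ly^2\Big)
+\frac{\Ly}2\,\E\|X-\Pi_\Cset X\|^2 .
\end{equation}

\begin{proposition}\label{prop:model}
Assume H\ref{h:prior} and H\ref{h:denoiser}. For every $k$, the law of $(\xi_k,Y_{1:k})$ under
$\PP$ is that of $(X,Y_{1:k})$. Moreover $\KL(\PP|\QQ)\le2\Delta^2$, so the total variation
distance between $\PP$ and $\QQ$ is at most $\Delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

The last two terms of~\eqref{eq:Delta} are under the user's control. The second vanishes as
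$\delta\to0$ with $T$ fixed. If $\mu$ is supported in $[0,1]^d$ and $\Cset=[-r,1+r]^d$, the third
is at most $\Ly d\eps\,\mathrm e^{-r^2/(2\eps)}$.

\subsection{Bayesian computation with a stopping rule}
Let $g(\cdot|\xi)$ be the density of $\Nor(h(\xi),n\sigma^2\Id)$. Algorithm~\ref{alg} runs $N$
independent particle filters for the model $\QQ$. Run $i$ maintains a weighted cloud
$\hat\pi^i_k$ of $M$ particles, and an estimate $W^i_k$ of the evidence of $Y_{1:k}$. The algorithm
uses $NM$ clean images and at most $NMnL$ evaluations of $D$.

\begin{algorithm}[h]
\caption{Certified PnP-ULA}\label{alg}
\begin{algorithmic}
\REQUIRE $Y$, $D$, $\eps$, $\delta$, $\Cset$, integers $n,L,M\ge1$ and $N\ge2$
\STATE Form $Y_1,\dots,Y_n$ by~\eqref{eq:split}.
\STATE Set $W_0^i=1$ and $\hat\pi_0^i=p^\star_\eps$. A draw from $\hat\pi_0^i$ is a new clean image
plus noise of variance $\eps$.
\FOR{$k=1,\dots,n$}
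\FOR{$i=1,\dots,N$, independently}
\STATE Draw $X^{i,1}_k,\dots,X^{i,M}_k$ independently from $\hat\pi^i_{k-1}\Rk^L_{k-1}$.
\STATE $W^i_k=W^i_{k-1}\,M^{-1}\sum_j g(Y_k|X^{i,j}_k)$
\STATE $\hat\pi^i_k\propto\sum_j g(Y_k|X^{i,j}_k)\,\mathrm{Dirac}(X^{i,j}_k)$
\ENDFOR
\STATE If $\max_iW^i_k>\mathrm e\,\min_iW^i_k$ or $k=n$, set $\tau=k$ and leave the loop.
\ENDFOR
\RETURN $\tau$ and $\bar\pi=\sum_iW^i_\tau\hat\pi^i_\tau\big/\sum_iW^i_\tau$
\end{algorithmic}
\end{algorithm}

We impose one condition on the parameters, which the user can check. It ensures that a single copy
$Y_k$ carries little information.

\begin{assumption}\label{h:rounds}
$n\ge\Snr\,\big(1+2\log[n(N+1)M]\big)$.
\end{assumption}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Notation}
We use the convention $\tv{\nu-\nu'}=\sup_{\mathsf B}|\nu(\mathsf B)-\nu'(\mathsf B)|$. For a
random vector, $\Var$ denotes the trace of the covariance matrix. Probabilities and expectations
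without a subscript include the randomness of the image, the noise and the algorithm. We write
$\Yt=(\tau,Y_{1:\tau})$ for the data that have been read, and $\hat X_1,\dots,\hat X_q$ for
independent draws from $\bar\pi$.

A tuple $(\mathcal Y,X_0,\dots,X_q)$ is called \emph{$\alpha$-exchangeable} if its law is within
$\alpha$, in total variation, of a law that is invariant under permutations of $X_0,\dots,X_q$.

\subsection{A stopping rule for general sequential samplers}\label{sec:general}
The central result does not depend on the imaging model. The spaces in this subsection are standard
Borel, and densities are taken with respect to a fixed $\sigma$-finite measure.

A \emph{sequential sampler} draws a seed $\omega\sim\lambda$, which contains all of its randomness.
For each $k\le n$ it produces a positive probability density $u_k(\cdot|\omega,y_{1:k-1})$ for the
next observation, and a probability measure $\hat\pi_k(\cdot|\omega,y_{1:k})$ on the state space.
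Its evidence is $W_k=\prod_{j\le k}u_j(y_j|\omega,y_{1:j-1})$. We say that the sampler is
\emph{unbiased} for a process $(\xi_k,Y_k)_{k\le n}$ if, for every $k$,
\begin{equation}\label{eq:unbiased}
\Pr(\xi_k\in\dd\xi,\ Y_{1:k}\in\dd y_{1:k})
=\Big(\int W_k\,\hat\pi_k(\dd\xi)\,\lambda(\dd\omega)\Big)\dd y_{1:k}.
\end{equation}
Given $N$ independent seeds that are also independent of the process, define $\tau$ and $\bar\pi$
as in Algorithm~\ref{alg}.

The analysis uses the following \emph{planted experiment}. Draw $N+1$ independent seeds
$\omega^0,\dots,\omega^N$ and a uniform index $J\in\{0,\dots,N\}$. Then draw $Y_{1:n}$ from the
density $W^J_n$, so that run $J$ generates the data. Define
\[
r^i_k=\frac{W^i_k}{\sum_{j=0}^NW^j_k},\qquad
\kappa=\E\Big[\max_{1\le k\le n,\ 0\le i\le N}\frac{r^i_k}{r^i_{k-1}}\Big].
\]
If $u_k(y_k|\omega,y_{1:k-1})\le\kappa_0\,u_k(y_k|\omega',y_{1:k-1})$ for all arguments, then
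$\kappa\le\kappa_0$.

\begin{theorem}\label{thm:general}
If the sampler is unbiased for $(\xi_k,Y_k)_{k\le n}$, then for every $q\ge1$ the tuple
$(\Yt,\xi_\tau,\hat X_1,\dots,\hat X_q)$ is $\alpha$-exchangeable with
\[
\alpha=\frac{(q+2)\,\mathrm e\,\kappa}{N+1}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

The idea is that unbiasedness lets us regard the truth as one additional, hidden run. While all
$N+1$ runs agree, the data reveal little about which one is hidden. The first run to depart from
the others is therefore unlikely to be the hidden one, and the user sees the disagreement.

For example, consider any Bayesian model with conditionally independent observations such that
$0<p(y_k|\xi)\le\kappa_0\,p(y_k|\xi')$ for all $\xi,\xi'$. Start a resample--move sampler from the
prior, and use any kernels that leave the successive posteriors invariant. This sampler is unbiased
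for the true parameter, by the induction in Lemma~\ref{lem:unbiased}. Theorem~\ref{thm:general}
then applies with $\kappa\le\kappa_0$, however slowly the kernels mix.

\subsection{Validity of certified PnP-ULA}\label{sec:valid}
We now state the main result. Put
\[
\alpha_q=\Delta+8(q+2)/N .
\]

\begin{theorem}\label{thm:valid}
Assume H\ref{h:prior}, H\ref{h:denoiser} and H\ref{h:rounds}. For every $q\ge1$, the tuple
$(\Yt,X,\hat X_1,\dots,\hat X_q)$ is $\alpha_q$-exchangeable. Moreover, the following hold for any
measurable real function $f$, which may depend on $\Yt$.
\begin{enumerate}
\item[(a)] Posterior accuracy:
$\E\tv{\operatorname{Law}(\hat X_1|\Yt)-\pi_\tau}\le2\alpha_1$.
\item[(b)] Monte Carlo accuracy: if $0\le f\le1$, then
$\E|\bar\pi(f)-\pi_\tau(f)|^2\le2\alpha_2$.
\item[(c)] Frequentist coverage: if $f_{(j)}$ is the $j$-th smallest of
$f(\hat X_1),\dots,f(\hat X_q)$, then
\[
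\Pr\big(f(X)\le f_{(j)}\big)\ge\frac j{q+1}-\alpha_q .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:valid}.\end{proof}

On the observable event $\{\tau=n\}$, the target $\pi_\tau$ is the full oracle posterior. Hence (b)
bounds the probability of a false certificate. For $0\le f\le1$ and $t>0$,
\[
\Pr\Big(\tau=n\ \text{ and }\ \Big|\bar\pi(f)-\int f(\xi)\,p^\star_\eps(\xi|Y)\,\dd\xi\Big|>t\Big)
\le\frac{2\alpha_2}{t^2}.
\]

The error of the denoiser is paid only once, although $NM$ particles use it. The same is true of
the initialisation. If the initial particles come from a generative model $\nu_0$, the theorem
holds with $\Delta+\tv{\nu_0-p^\star_\eps}$ in place of $\Delta$. Indeed, $\Delta$ enters the proof
only as a bound on $\tv{\PP-\QQ}$.

\begin{remark}[The average over the data is necessary]
Take $d=2m$, $A=(\Id_m,0)$, $\sigma=1$, $\eps,\delta\le1$ and $\mu=\Nor(0,\Id)$. Fix a value
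$y_0$ of $Y$ with $\|y_0\|\le m$, and a vector $v_0\in\R^m$ with $\|v_0\|=m$. Let
$\mu'=(1-s)\mu+s\,\mathrm{Dirac}(y_0,v_0)$ with $s=(2/3)^{m/4}$.

At $Y=y_0$, the evidence of the atom is at least $(3/2)^{m/2}$ times that of $\mu$. The posteriors
for $\mu$ and $\mu'$ are therefore asymptotically singular as $m\to\infty$. However, the two priors
are within $s$ in total variation. The oracle denoiser of $\mu$ also has excess risk $O(sm^2)$
under $\mu'$, because it is optimal on the first component. Given this denoiser and polynomially
many clean images, no method can return the full posterior at $y_0$ for $\mu$ and avoid a false
certificate there for $\mu'$.
\end{remark}

\subsection{When all the data are used}\label{sec:complete}
It remains to show that the rule does not stop needlessly. Let $\ell\in\{1,\dots,K\}$ be any label
jointly distributed with $X$, for instance the metastable region that contains $X$. The algorithm
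does not use it. Extend $\PP$ and $\QQ$ by giving $(\ell_0,\xi_0)$ the law of $(\ell,X)$, and define
\[
\Gamma_k=\frac1{n\sigma^2}\sum_{j=0}^{k-1}
\E_\PP\Big[\Var_\PP\big(\Gk^L_jh(\xi_j)\,\big|\,\ell_0,Y_{1:j}\big)\Big].
\]
When $K=1$, reversibility shows that the conditional variance is the stationary autocovariance of
$h=A\Pi_\Cset$ at lag $2L$. Up to the truncation, it is thus an autocovariance of linear
statistics, like those inspected in~\cite{laumont}. For general $K$, the part explained by the
initial label is removed.

\begin{theorem}\label{thm:complete}
Assume H\ref{h:prior}, H\ref{h:denoiser} and $n\ge\Snr$. For every label with $K$ values and every
$k\le n$,
\[
\Pr(\tau<k)\le\Delta+8N\Big(\Gamma_k+\frac{nK}M+\frac{\Snr^2}n+\Snr\Delta\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:complete}.\end{proof}

No spectral gap is assumed. The chain need not move between labels, and slow modes that do not
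affect the predicted measurements do not contribute to $\Gamma_k$. The next result gives one class
of priors for which every term is small at polynomial cost.

\begin{corollary}\label{cor:logconcave}
There is a universal constant $c$ with the following property. Let $\eps,\beta\in(0,1]$ and
$B=d+K+\Ly+1/\eps+1/\beta$. Assume H\ref{h:prior}, where $\mu$ is a mixture of $K\ge1$ log-concave
laws on $[0,1]^d$ whose supports are at mutual distance at least $(c\,\eps\log B)^{1/2}$. Then one
can choose $\Cset$, $\delta$ and $N,M,n,L\le B^c$, depending only on $d,K,\Ly,\eps,\beta$, such
that every denoiser satisfying H\ref{h:denoiser} with $\eta\le B^{-c}$ gives
\[
\Pr(\tau=n)\ge1-\beta,\qquad \E\tv{\operatorname{Law}(\hat X_1|\Yt)-\pi_\tau}\le\beta .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:logconcave}.\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have separated the validity of PnP inference from the mixing of the underlying Markov chain. For
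linear problems with Gaussian noise and an accurate denoiser, the certified algorithm returns
approximately calibrated samples for every prior with finite second moment. Mixing determines only
how much of the data it can use, and the algorithm reports that amount.

The results have several limitations. They hold on average over images from the law for which the
denoiser is accurate, so they do not protect against distribution shift. The excess risk $\eta$ is
summed over pixels and cannot be observed directly, and the bounds are informative only when
$\eta\ll\eps^2/T$. The polynomial in Corollary~\ref{cor:logconcave} has high degree, and we report
no experiments. Natural next steps are bounds in terms of the risk per pixel, a treatment of
Poisson data, and an adaptive choice of the number of Langevin steps.

\appendix

\section{Organisation of the appendix}
Appendix~\ref{app:technical} contains three lemmas. Appendix~\ref{app:model} compares the PnP model
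with the oracle model. Appendix~\ref{app:sound} proves that the stopping rule is valid, and
Appendix~\ref{app:early} bounds the probability of stopping early. Throughout, we write
\[
v=\Snr/n,\qquad a=h/(\sigma\sqrt n).
\]
The map $a$ takes values in a convex set of diameter $\sqrt v$. If $Y_k\sim g(\cdot|\xi)$, then
$Y_k/(\sigma\sqrt n)\sim\Nor(a(\xi),\Id)$.

\section{Technical results}\label{app:technical}
Let $\mathcal H$ denote differential entropy and $\mathcal I$ Fisher information. Let $V$ have
finite second moment, let $\zeta$ be an independent standard Gaussian vector, and let $p_t$ be the
density of $V_t=V+\sqrt t\,\zeta$. We use the classical identities (see~\cite{villani}), valid for
$t>0$,
\begin{equation}\label{eq:debruijn}
\frac{\dd}{\dd t}\mathcal H(V_t)=\frac12\mathcal I(V_t),\qquad
\frac{\dd}{\dd t}\mathcal I(V_t)=-\E\|\nabla^2\log p_t(V_t)\|_{\mathrm F}^2 .
\end{equation}
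We also use their standard consequence
$\mathcal H(V_t)-\mathcal H(V)\le t\,\mathcal I(V)/2$ when $\mathcal I(V)<\infty$.

\begin{lemma}\label{lem:fisher}
Let $\mathcal I_t$ be the Fisher information of $p^\star_t$. Then $\mathcal I_t\le d/t$ and
$\mathcal I_\eps-\mathcal I_{\eps+\delta}\le\delta\,d(d+3)/\eps^2$.
\end{lemma}
\begin{proof}
Take $V\sim\mu$. Tweedie's identities give $\nabla\log p_t(V_t)=-\E[\zeta|V_t]/\sqrt t$ and
$\nabla^2\log p_t(V_t)=(\Sigma-\Id)/t$, where $\Sigma=\operatorname{Cov}(\zeta|V_t)$. The first
bound follows from Jensen's inequality. Since $\Sigma$ is positive semidefinite,
\[
\E\|\Sigma-\Id\|_{\mathrm F}^2\le\E(\tr\Sigma)^2+d\le\E\|\zeta\|^4+d=d(d+3).
\]
Integrating the second identity in~\eqref{eq:debruijn} over $[\eps,\eps+\delta]$ gives the second
bound.
\end{proof}

\begin{lemma}\label{lem:mixture}
Let $\nu_1,\nu_2$ be probability measures with means $m_1,m_2$ on a compact convex set of diameter
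at most $\sqrt v$, where $v\le1$. If $\varphi$ is the standard Gaussian density, then
\[
\KL(\nu_1*\varphi\,|\,\nu_2*\varphi)\le2\|m_1-m_2\|^2+4v^2 .
\]
\end{lemma}
\begin{proof}
Translate so that $m_2=0$. Every point $p$ of the set then has $\|p\|^2\le v$. Put
$f_i=\nu_i*\varphi$ and $\nu=\nu_1-\nu_2$. Jensen's inequality gives
$f_2\ge\mathrm e^{-v/2}\varphi$. Therefore
\[
\KL(f_1|f_2)\le\int\frac{(f_1-f_2)^2}{f_2}\le2\int\frac{(f_1-f_2)^2}{\varphi}
=2\iint\mathrm e^{\langle p,p'\rangle}\nu(\dd p)\nu(\dd p').
\]
For $|t|\le v$ we have $0\le\mathrm e^t-1-t\le v^2$. The double integral is thus at most
$\|m_1-m_2\|^2+2v^2$.
\end{proof}

One run of Algorithm~\ref{alg}, continued for all $n$ rounds, is a sequential sampler. Its seed
consists of independent parts $\omega_1,\dots,\omega_n$, one for each round, and $\omega_1$
includes the clean images. The particles $X^1_k,\dots,X^M_k$ of round $k$ are functions of
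$\omega_{1:k}$ and $Y_{1:k-1}$. The predictive density is $u_k=M^{-1}\sum_jg(\cdot|X_k^j)$. The
next lemma is standard~\cite{delmoral}.

\begin{lemma}\label{lem:unbiased}
This sampler is unbiased for $(\xi_k,Y_k)_{k\le n}$ under $\QQ$.
\end{lemma}
\begin{proof}
Fix the data and let $\gamma_k(f)=\int W_k\hat\pi_k(f)\,\dd\lambda$. We have
$W_k\hat\pi_k(f)=W_{k-1}M^{-1}\sum_jg(y_k|X^j_k)f(X^j_k)$. Integrating first over $\omega_k$ gives
\[
\gamma_k(f)=\gamma_{k-1}\big(\Rk^L_{k-1}[g(y_k|\cdot)f]\big),\qquad \gamma_0=p^\star_\eps .
\]
This is the recursion that defines the joint law of $(\xi_k,Y_{1:k})$ under $\QQ$.
\end{proof}

\section{Proof of Proposition~\ref{prop:model}}\label{app:model}
Suppose that $(\xi_{k-1},Y_{1:k-1})$ has the law of $(X,Y_{1:k-1})$ under $\PP$. This holds for
$k=1$. Each step of $\Gk_{k-1}$ preserves this joint law, because it preserves $\pi_{k-1}$. Drawing
$Y_k\sim\Nor(A\xi_k,n\sigma^2\Id)$ then gives the law of $(X,Y_{1:k})$. The first claim follows by
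induction.

For the second claim, include all intermediate points in the trajectories, which can only increase
relative entropy, and apply the chain rule. The observations contribute
\[
n\cdot\frac{\E\|AX-h(X)\|^2}{2n\sigma^2}\le\frac{\Ly}2\,\E\|X-\Pi_\Cset X\|^2 .
\]
The first halves of the two kernels coincide. It remains to bound the contribution of each of the
$nL$ second halves.

Fix $k$, and let $U=X+\sqrt\delta\,\zeta$ with $\zeta$ an independent standard Gaussian vector. By
the stationarity just proved, the contribution is
\[
\mathcal K=\E\,\KL\big(\operatorname{Law}(X|U,Y_{1:k})\,\big|\,
\Nor(U+\delta b_k(U),\delta\Id)\big).
\]
All the entropies below are finite, since $X$ is Gaussian-smoothed and has finite second moment. We
have
\[
\mathcal H(X|U,Y_{1:k})=\mathcal H(X|Y_{1:k})+\frac d2\log(2\pi\mathrm e\delta)
-\mathcal H(U|Y_{1:k}).
\]
Expanding the Gaussian log-density therefore gives
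\begin{equation}\label{eq:onestep}
\mathcal K=\mathcal H(U|Y_{1:k})-\mathcal H(X|Y_{1:k})
+\sqrt\delta\,\E\langle\zeta,b_k(U)\rangle+\frac\delta2\,\E\|b_k(U)\|^2 .
\end{equation}
Introduce
\[
Q=\frac{k\,A^\top A}{n\sigma^2},\quad
F=\frac1{n\sigma^2}\sum_{j\le k}A^\top(Y_j-AX),\quad
s=\nabla\log p^\star_{\eps+\delta}(U),\quad
\hat s=\frac{D(U)-U}{\eps+\delta}.
\]
The vector $F\sim\Nor(0,Q)$ is independent of $(X,\zeta)$. Moreover,
\[
\nabla\log\pi_k(X)=\nabla\log p^\star_\eps(X)+F,\qquad
b_k(U)=\hat s+F-\sqrt\delta\,Q\zeta .
\]
Tweedie's identity gives $\E[\sqrt\delta\,\zeta|U]=-\delta s$ and
$\E\|\hat s-s\|^2=\eta/(\eps+\delta)^2$. Hence
\begin{align*}
\mathcal H(U|Y_{1:k})-\mathcal H(X|Y_{1:k})&\le\tfrac\delta2(\mathcal I_\eps+\tr Q),\\
\sqrt\delta\,\E\langle\zeta,b_k(U)\rangle&=-\delta\,\E\langle s,\hat s\rangle-\delta\tr Q,\\
\E\|b_k(U)\|^2&=\E\|\hat s\|^2+\tr Q+\delta\tr Q^2+2\delta\,\E\langle\hat s,Qs\rangle .
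\end{align*}
The terms in $\tr Q$ cancel in~\eqref{eq:onestep}. Since
$\E\|s\|^2=\mathcal I_{\eps+\delta}$, we obtain
\[
\mathcal K\le\frac\delta2\Big(\E\|\hat s-s\|^2+\mathcal I_\eps-\mathcal I_{\eps+\delta}\Big)
+\frac{\delta^2}2\tr Q^2+\delta^2\,\E\langle\hat s,Qs\rangle .
\]
Now $\|Q\|\le\Ly$ and $\E\|s\|^2\le d/(\eps+\delta)$. By Young's inequality,
\[
\delta^2\,\E\langle\hat s,Qs\rangle
\le\delta^2\,\E\langle s,Qs\rangle+\frac\delta2\E\|\hat s-s\|^2+\frac{\delta^3}2\E\|Qs\|^2
\le\frac{\delta^2d\,\Ly}\eps+\frac\delta2\E\|\hat s-s\|^2+\frac{\delta^2d\,\Ly^2}2 .
\]
Combining these bounds with Lemma~\ref{lem:fisher} gives
\[
\mathcal K\le\frac{\delta\eta}{\eps^2}+\delta^2d\Big(\frac{d+3}{2\eps^2}+\frac\Ly\eps+\Ly^2\Big)
\le\frac{\delta\eta}{\eps^2}+\delta^2d\Big(\frac{3d}{\eps^2}+2\Ly^2\Big).
\]
Summing over the $nL=T/\delta$ steps proves $\KL(\PP|\QQ)\le2\Delta^2$. Pinsker's inequality
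completes the proof.\qed

\section{Proofs of Sections~\ref{sec:general} and~\ref{sec:valid}}\label{app:sound}
We will use the following observation twice. The event $\{\tau=k\}$, and the output on that event,
depend only on $Y_{1:k}$ and on randomness independent of the process. Consequently,
\begin{equation}\label{eq:marginals}
\text{the law of }(\Yt,\xi_\tau,\hat X_{1:q})\text{ is determined by the $n$ separate laws of }
(\xi_k,Y_{1:k}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\emph{Step 1: the truth as a hidden run.}
Work in the planted experiment. For each $k$, draw $\xi_k$ from $\hat\pi^J_k$.
By~\eqref{eq:unbiased}, $(\xi_k,Y_{1:k})$ has the required law. The $N$ seeds other than
$\omega^J$ are independent with law $\lambda$, and they are independent of
$(\xi_{1:n},Y_{1:n})$. By~\eqref{eq:marginals}, it suffices to prove the theorem when $\tau$ and
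$\bar\pi$ are computed from these $N$ runs.

\emph{Step 2: a symmetric stopping time.}
Let $\mathcal F_k=\sigma(\omega^0,\dots,\omega^N,Y_{1:k})$. Each $W^i_k$ is a probability density
in $y_{1:k}$, so Bayes' rule gives $\Pr(J=i|\mathcal F_k)=r^i_k$. Define
\[
\bar\tau=n\wedge\min\Big\{k\ge1:\ \max_{0\le i\le N}W^i_k>\mathrm e\min_{0\le i\le N}W^i_k\Big\}.
\]
This is an $(\mathcal F_k)$-stopping time. Hence
$\Pr(J=i|\mathcal F_{\bar\tau})=r^i_{\bar\tau}$. At time $\bar\tau-1$ all the weights are within a
factor $\mathrm e$ of each other, so $r^i_{\bar\tau-1}\le\mathrm e/(N+1)$. Writing
$r^*=\max_ir^i_{\bar\tau}$, we deduce that
\begin{equation}\label{eq:rstar}
\E r^*\le\frac{\mathrm e\kappa}{N+1}.
\end{equation}

\emph{Step 3: removing the hidden run rarely changes the stopping time.}
Let $i_+$ and $i_-$ be the indices of the largest and smallest $W^i_{\bar\tau}$, with ties broken
by the smallest index. They are $\mathcal F_{\bar\tau}$-measurable, so
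\[
\Pr(J\in\{i_+,i_-\})\le2\,\E r^* .
\]
Removing a run cannot increase the ratio of the largest weight to the smallest. Thus
$\tau\ge\bar\tau$. If $J\notin\{i_+,i_-\}$, that ratio is unchanged at time $\bar\tau$, and
therefore $\tau=\bar\tau$.

\emph{Step 4: coupling with an exchangeable tuple.}
Given $\mathcal F_{\bar\tau}$, set $I_0=J$ and draw $I_1,\dots,I_q$ independently from
$r_{\bar\tau}$, independently of $J$. Then draw $X'_j$ from $\hat\pi^{I_j}_{\bar\tau}$,
independently for $j=0,\dots,q$. The variables $X'_0,\dots,X'_q$ are i.i.d.\ given
$\mathcal F_{\bar\tau}$. Hence $((\bar\tau,Y_{1:\bar\tau}),X'_0,\dots,X'_q)$ is $0$-exchangeable.

On the event $J\notin\{i_+,i_-\}$, we may take $\xi_\tau=X_0'$. On this event, the algorithm
produces $\hat X_j$ by choosing a run from $r_{\bar\tau}$ conditioned to differ from $J$. We may
thus take $\hat X_j=X'_j$ whenever $I_j\ne J$, and use a new draw from $\bar\pi$ otherwise. Since
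$\Pr(I_j=J)\le\E r^*$, the two tuples coincide with probability at least $1-(q+2)\E r^*$. The
theorem follows from~\eqref{eq:rstar}.\qed

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}
We first show that $\kappa\le\mathrm e$ in the planted experiment for the sampler of
Algorithm~\ref{alg}. Given $\mathcal F_{k-1}$, the particles of round $k$ are known. The
observation $Y_k$ then has density
\[
\bar u=\sum_ir^i_{k-1}u^i_k=\int g(\cdot|\xi)\,\nu(\dd\xi),
\]
where $\nu$ is an $\mathcal F_{k-1}$-measurable probability measure on these particles. We can
write $Y_k/(\sigma\sqrt n)=a(\xi^*)+\zeta$, where $\xi^*\sim\nu$ and $\zeta$ is standard Gaussian
and independent of $(\mathcal F_{k-1},\xi^*)$. Up to a term that does not depend on $\xi$,
\[
\log g(Y_k|\xi)=\langle a(\xi),\zeta\rangle-\tfrac12\|a(\xi)-a(\xi^*)\|^2 .
\]
Applying Jensen's inequality to $\log\bar u(Y_k)$, we obtain for every particle $\xi$
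\[
\log\frac{g(Y_k|\xi)}{\bar u(Y_k)}\le\langle a(\xi)-\nu(a),\zeta\rangle+\frac v2 .
\]
The ratio $r^i_k/r^i_{k-1}=u^i_k(Y_k)/\bar u(Y_k)$ is an average of the ratios
$g(Y_k|\xi)/\bar u(Y_k)$.

Over all rounds and particles there are $P=n(N+1)M$ such scalar products, which we denote by
$V_1,\dots,V_P$. Each is conditionally centred Gaussian with variance at most $v$. With
$t=2\log P\ge1$,
\[
\kappa\le\mathrm e^{v/2}\Big(\sum_{p=1}^P\E\,\mathrm e^{tV_p}\Big)^{1/t}
\le\exp\Big(\frac v2+\frac12+v\log P\Big)\le\mathrm e,
\]
where the last inequality is H\ref{h:rounds}.

By Lemma~\ref{lem:unbiased} and Theorem~\ref{thm:general}, the tuple
$(\Yt,\xi_\tau,\hat X_{1:q})$ is $8(q+2)/N$-exchangeable when the process has law $\QQ$. By
Proposition~\ref{prop:model}, it is $\alpha_q$-exchangeable when the process has law $\PP$. By the
same proposition and~\eqref{eq:marginals}, its law is then that of $(\Yt,X,\hat X_{1:q})$. This
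proves the first assertion.

On $\{\tau=k\}$, the output depends only on $Y_{1:k}$ and on independent randomness. Therefore,
given $\Yt$, the seeds and the draws $\hat X_j$, the image $X$ has law $\pi_\tau$.

(a) The laws of $(\Yt,X)$ and $(\Yt,\hat X_1)$ are both within $\alpha_1$ of the same law. Their
distance is the expectation in (a).

(b) Consider
\[
\Psi=\big(f(\hat X_1)-f(X)\big)\big(f(\hat X_2)-\pi_\tau(f)\big).
\]
By conditional independence, $\E\Psi=\E|\bar\pi(f)-\pi_\tau(f)|^2$. Under an exchangeable law,
$\Psi$ has mean zero. Since $|\Psi|\le1$, we get $\E\Psi\le2\alpha_2$.

(c) Among $q+1$ real numbers, at most $q+1-j$ are strictly larger than at least $j$ of the others.
Under an exchangeable law, the event $\{f(X)>f_{(j)}\}$ therefore has probability at most
$1-j/(q+1)$.\qed

\section{Proofs of Section~\ref{sec:complete}}\label{app:early}

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}
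Consider one run. Give each initial particle a label so that the pair has the law of $(\ell,X)$,
and let descendants inherit it. This does not affect the algorithm. Lemma~\ref{lem:unbiased} and
the bound on $\KL(\PP|\QQ)$ hold for the state $(\ell_0,\xi_j)$ with the same proofs.

Let $\rho_j(l,y_{1:j})$ be the joint density of $(\ell_0,Y_{1:j})$ under $\QQ$, and let
$\hat\pi_j(l)$ be the mass that $\hat\pi_j$ gives to label $l$. Define
\[
\Phi_j=\iint\sum_lW_j\hat\pi_j(l)\log\frac{W_j\hat\pi_j(l)}{\rho_j(l,y_{1:j})}
\,\dd y_{1:j}\,\lambda(\dd\omega).
\]
This is a relative entropy, and $\Phi_0=0$.

\emph{Step 1: the increment of $\Phi$.}
Let $M_l$ be the number of particles of round $j$ with label $l$. When $M_l>0$, let $u_{j,l}$ and
$\bar a_l$ be the averages of $g(\cdot|\xi)$ and $a(\xi)$ over these particles. Then
\[
W_j\hat\pi_j(l)=W_{j-1}\,\frac{M_l}M\,u_{j,l}(y_j).
\]
Write $\tilde\E$ for integration against the probability measure
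$W_{j-1}\,\dd y_{1:j-1}\,\lambda(\dd\omega)$. Under this measure, $\omega_j$ is independent of the
past $(\omega_{1:j-1},y_{1:j-1})$. In particular, $M_l/M$ has conditional mean $\hat\pi_{j-1}(l)$.
Splitting the logarithm gives
\[
\Phi_j-\Phi_{j-1}=\tilde\E\sum_l\frac{M_l}M\log\frac{M_l/M}{\hat\pi_{j-1}(l)}
+\tilde\E\sum_l\frac{M_l}M\,\KL\big(u_{j,l}\,\big|\,\QQ(Y_j\in\cdot\,|\,\ell_0=l,y_{1:j-1})\big).
\]
Bounding relative entropy by the $\chi^2$ divergence shows that the first term is at most $K/M$.

Let $c_j(l)=\E_\QQ[a(\xi_j)\,|\,\ell_0=l,y_{1:j-1}]$. By Lemma~\ref{lem:mixture}, each relative
entropy in the second term is at most $2\|\bar a_l-c_j(l)\|^2+4v^2$. Given the past and the labels
of round $j$, the particles with label $l$ are independent with law
$\hat\pi_{j-1}(\cdot|l)\Rk^L_{j-1}$. By Jensen's inequality, the conditional mean of
$\|\bar a_l-c_j(l)\|^2$ is thus at most
\[
\frac v{M_l}+\int\|\Rk^L_{j-1}a(\xi)-c_j(l)\|^2\,\hat\pi_{j-1}(\dd\xi|l).
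\]
Multiply by $M_l/M$, sum over $l$, and use unbiasedness at time $j-1$. Since $v\le1$, this gives
\begin{equation}\label{eq:increment}
\Phi_j-\Phi_{j-1}\le\frac{3K}M+4v^2+2\,\E_\QQ\|\Rk^L_{j-1}a(\xi_{j-1})-c_j(\ell_0)\|^2 .
\end{equation}

\emph{Step 2: comparison with the oracle.}
Under $\QQ$, $c_j(\ell_0)$ is the conditional mean of $\Rk^L_{j-1}a(\xi_{j-1})$ given
$(\ell_0,Y_{1:j-1})$. The last expectation in~\eqref{eq:increment} can therefore only increase if
we replace $c_j(\ell_0)$ by
\[
c_j^\star=\E_\PP[\Gk^L_{j-1}a(\xi_{j-1})\,|\,\ell_0,Y_{1:j-1}].
\]
The resulting integrand lies in $[0,v]$, so replacing $\E_\QQ$ by $\E_\PP$ costs at most $v\Delta$.
Replacing $\Rk_{j-1}^L$ by $\Gk_{j-1}^L$ then costs at most
\[
2v\,\E_\PP\tv{\Gk^L_{j-1}(\xi_{j-1},\cdot)-\Rk^L_{j-1}(\xi_{j-1},\cdot)}\le2v\Delta .
\]
Here we used Pinsker's inequality, and the fact that the expected relative entropy of these two
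kernels is one term in the chain rule for $\KL(\PP|\QQ)$. Summing~\eqref{eq:increment} over
$j\le k$ gives
\begin{equation}\label{eq:Phi}
\Phi_k\le\frac{3nK}M+\frac{4\Snr^2}n+2\Gamma_k+6\Snr\Delta .
\end{equation}

\emph{Step 3: the runs stay together.}
Suppose that the data have law $\QQ$ and are independent of the seed. Then
$\Lambda_j=W_j/\sum_l\rho_j(l,Y_{1:j})$ is a martingale with $\Lambda_0=1$. Summing over the label
decreases relative entropy, so Pinsker's inequality gives $\E|\Lambda_k-1|\le\sqrt{2\Phi_k}$. By
Doob's inequality,
\[
\Pr\Big(\max_{j\le k}|\Lambda_j-1|\ge0.46\Big)\le\frac{\sqrt{2\Phi_k}}{0.46}.
\]
If this event occurs for none of the $N$ runs, then up to time $k$ all ratios of evidences are less
than $1.46/0.54<\mathrm e$, and so $\tau\ge k$. We take a union bound over the runs and add
$\Delta$ to pass to the true law of the data. The result follows from~\eqref{eq:Phi}, since
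$\sqrt{12}/0.46<8$.\qed

\subsection{Proof of Corollary~\ref{cor:logconcave}}\label{app:logconcave}
We use two published facts.
\begin{itemize}
\item A log-concave law on $\R^d$ satisfies a Poincar\'e inequality whose constant is at most a
universal multiple of the trace of its covariance~\cite{bobkov}.
\item If $\pi$ has Poincar\'e constant $C_{\mathrm P}$, each step of its proximal sampler $\Gk$
with variance $\delta$ contracts the $\chi^2$ divergence to $\pi$ by the factor
$(1+\delta/C_{\mathrm P})^{-2}$~\cite{ccsw}. By reversibility,
$\Var_\pi(\Gk^Lf)\le(1+\delta/C_{\mathrm P})^{-2L}\Var_\pi(f)$ for bounded $f$.
\end{itemize}

\emph{Mixing within a component.}
Let $\ell$ be the mixture component of $x$. Let $\pi_{j,l}$ be the law of $X$ given $Y_{1:j}$ and
$\ell=l$, and let $\Gk_{j,l}$ be its proximal sampler. The law $\pi_{j,l}$ is log-concave. If we
also condition on the clean image $x\in[0,1]^d$, it becomes Gaussian. Its covariance is then at
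most $\eps\Id$, and its mean is a $1$-Lipschitz affine function of $x$. The covariance of
$\pi_{j,l}$ therefore has trace at most $2d$. All these laws thus satisfy a Poincar\'e inequality
with a common constant $C_{\mathrm P}=O(d)$.

\emph{Changes of component.}
Let $b$ be the smallest distance between two supports, and assume $\delta\le\eps$. Realise each
step of $\Gk_j$ by drawing a new label together with the new image, from their joint law given
$(u,Y_{1:j})$. As in Appendix~\ref{app:model}, the current label, image and data always have the
law of $(\ell,X,Y_{1:j})$.

Any two supports are separated by a hyperplane with margin $b/2$. These hyperplanes recover the
label from $u$ with error probability at most $\chi=(K-1)\mathrm e^{-b^2/(16\eps)}$, where
$\chi=0$ if $K=1$. The old and new labels have the same joint law with $u$. They therefore differ
with probability at most $2\chi$ at each step.

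Let $\ell_j$ be the label attached to $\xi_j$. Both $\Gk_j^L(\xi_j,\cdot)$ and
$\Gk_{j,\ell_j}^L(\xi_j,\cdot)$ dominate the law of the endpoint on the event that the label does
not change during these $L$ steps. Their expected total variation distance is thus at most
$2L\chi$. We bound the conditional variance in $\Gamma_n$ by the mean squared distance to
$\pi_{j,\ell_0}(h)$, and treat the event $\{\ell_j\ne\ell_0\}$ separately. This gives
\begin{equation}\label{eq:Gamma}
\Gamma_n\le\Snr\Big(6nL\chi+2(1+\delta/C_{\mathrm P})^{-2L}\Big).
\end{equation}

\emph{Choice of parameters.}
Take $N=\lceil100/\beta\rceil$ and $\gamma=(\beta/(32N))^2$. Let $\Cset=[-r,1+r]^d$ with $r=c_0B$,
so that $\Snr\le\bar\Snr:=1+\Ly d(1+2r)^2$. We will make each of the three terms
in~\eqref{eq:Delta} at most $\gamma^2/(2\bar\Snr^2)$. This ensures $\bar\Snr\Delta\le\gamma$.
\begin{enumerate}
\item The third term of~\eqref{eq:Delta} is at most $\Ly d\,\mathrm e^{-r^2/2}$. It is small enough
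when the universal constant $c_0$ is large.
\item Take $M=\lceil nK/\gamma\rceil$. Choose $n$ polynomial in $B$ so that
$\bar\Snr^2/n\le\gamma$ and H\ref{h:rounds} holds with $\bar\Snr$ in place of $\Snr$.
\item Put $\theta=(C_{\mathrm P}+1)\log(4\bar\Snr/\gamma)$ and $\delta=\theta/L$, so that
$T=n\theta$. Choose $L$ polynomial in $B$ so that $\delta\le\eps$ and the second term
of~\eqref{eq:Delta} is small enough. The last term of~\eqref{eq:Gamma} then contributes at most
$\gamma/2$.
\item For a large universal $c$, the bound $\eta\le B^{-c}$ makes the first term
of~\eqref{eq:Delta} small enough. The bound $b^2\ge c\,\eps\log B$ gives
$6\bar\Snr nL\chi\le\gamma/2$.
\end{enumerate}
Theorem~\ref{thm:complete} now gives $\Pr(\tau<n)\le\gamma+16N\sqrt\gamma\le\beta$.
Theorem~\ref{thm:valid}(a) bounds the expected total variation error by
$2\gamma+48/N\le\beta$.\qed

\end{document}
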